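# Exact High-Rate Thresholds of Generalized Product Codes with a Limited Number of Component Decodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many errors a generalized product code (GPC) can correct when each $t$-error-correcting component code is decoded only $L$ times. We assume miscorrection-free decoding in the high-rate limit and optimize over all connection tensors, degree distributions, and schedules. For schedules fixed in advance, we obtain the exact threshold for every $t$ and $L$. For $t=1$, it obeys $V(L)=e^{V(L-1)-1}$. The converse extends to arbitrary Tanner graphs of any length with no 4-cycles, bounded bit degrees, and a bounded mean number of errors per component code. If each component decoder may react to the corrections it observes, the threshold equals the value of a stopping problem. For $t=1$, this is the secretary problem with $L$ choices.

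## I. Introduction

Product codes [1] and staircase codes [2] protect each bit by two component codes and are decoded by repeated bounded distance decoding. Recent GPCs use more component codes per bit [3]. Miao, Mandelbaum, Rapp, Jäkel, and Schmalen [4], extending Häger et al. [5], derived a decoding evolution (DE) for such codes. It takes a set of connection tensors and a decoding schedule as input. With it, they showed that higher bit degrees improve a staircase code at a fixed window length and number of iterations. We ask how far the threshold can be raised when both inputs are free and only the number of component decodings is fixed.

Without a limit on decoding effort, spatial coupling brings the number of corrected errors per component code close to its maximum $t$ [6], [7]. The effort itself has been studied in two ways. First, following a conjecture of Khandekar and McEliece [8], Sason and Wiechman [9] proved that $\Omega(1/\varepsilon)$ flooding iterations are needed at gap $\varepsilon$ to the erasure capacity, for ensembles with a nonvanishing fraction of degree-2 bits. They expected the same order for other schedules. Second, for given code families, there are analyses of windowed decoding [10], of the speed of decoding waves [11], [12], and of improved update orders [13], [14]. To our knowledge, the joint optimum over codes and schedules at a given finite budget was not known.

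In this work, we reduce this optimization to a problem about a single component decoder. Thresholds are measured in channel errors per component code. For miscorrection-free decoding in the high-rate limit, with no restriction on bit degree or coupling width, we obtain the following.

- **Static schedules.** With $L$ decodings per component code on average, the optimal threshold $V_t(L)$ is the largest mean of a Gamma$(t)$ variable rounded down to one of $L$ levels or to zero (Theorem 2).
- **Arbitrary Tanner graphs.** The same converse holds, up to a vanishing term, for all graphs with no 4-cycles, bounded bit degrees, and a bounded mean number of errors per component code. It is uniform in the code length and does not rely on DE (Theorem 3).
- **Local schedules.** Let each component decoder choose its at most $L$ decodings from the corrections it has seen. For $t=1$, the optimal threshold is the sum of the first $L$ terms of $e^{-1}+e^{-3/2}+e^{-47/24}+\cdots$ (Theorem 4).
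- **Gain from local decisions.** For fixed $t$, the threshold $t-\varepsilon$ costs $(1+o(1))\kappa_t/\varepsilon$ static decodings, with an explicit $\kappa_t$. Local schedules need $\ln\frac1\varepsilon+(t-1)\ln\ln\frac1\varepsilon+O(1)$ decodings on average (Theorem 5).

The DE converse is an area argument in the spirit of [9], [15]. The construction applies the potential condition for threshold saturation [11], [16] to a step function, and we prove the version we need. The secretary constants are due to Gilbert and Mosteller [17]; see also [18].

**Notation:** Let $[I]=\{1,\dots,I\}$ and $\Psi_{\ge t}(\lambda)=\mathbb P(\mathsf{Po}(\lambda)\ge t)$. The symbol $\Pi$ denotes a unit-rate Poisson process on $(0,\infty)$, and $n(u)=|\Pi\cap(0,u]|$. Its $t$-th smallest point $X$ has mean $t$, distribution function $\Psi_{\ge t}$, and density $f(u)=u^{t-1}e^{-u}/(t-1)!$. We use the Mecke formula [19]: $\mathbb E\sum_{u\in\Pi}g(u,\Pi)=\int_0^\infty\mathbb E\,g(u,\Pi\cup\{u\})\,du$ for $g\ge0$.

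## II. GPCs, Schedules, and Probing Policies

Each bit is in error independently with probability $p$. A component decoding *succeeds* if the component contains at most $t$ errors, and it then corrects them all. Otherwise it *fails* and changes nothing.

**Definition 1.** A GPC has $M$ variable nodes (VNs), which are its bits, and $N$ check nodes (CNs), which are its component codes. Each VN has degree at least 2. The CNs are split into $I$ *positions* with fractions $\gamma_i>0$. The *type* of a VN is the multiset of positions of its CNs. All CNs at one position have equally many VNs of each type. With $m_e$ VNs of type $e$, put
$$P(\boldsymbol x)=\frac pN\sum_e m_e\prod_{i\in e}x_i,\qquad \mu_i(\boldsymbol x)=\frac1{\gamma_i}\frac{\partial P}{\partial x_i}(\boldsymbol x).$$
The *load* is $c=P(\boldsymbol 1)=pM/N$. $\quad\Delta$

The polynomial $P$ encodes the connection tensors of [4].

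**Definition 2.** A *schedule* is a sequence $\mathcal W_1,\dots,\mathcal W_T\subseteq[I]$.

1. In a *static* schedule, all CNs at the positions in $\mathcal W_s$ are decoded in step $s$. The cost is $\sum_i\gamma_i|\{s:i\in\mathcal W_s\}|$.
2. In a *local* schedule, a CN may skip decodings, and it stops after its first success. Its decisions may depend on its position, the step, private randomness, and the number of its bits corrected in each earlier step. $\quad\Delta$

The high-rate limit is $p\to0$ with $P$, the $\gamma_i$, and the schedule fixed. As in [4], it is described by a branching tree whose hyperedges are the errors. A CN at position $i$ has a Poisson number of offspring hyperedges of each type $e$, with mean equal to the contribution of $e$ to $\mu_i(\boldsymbol 1)$. Each hyperedge brings new CNs at its remaining positions.

This tree is the true limit whenever two CNs share at most one VN. Indeed, when the errors around a bit are explored CN by CN, the binomial counts tend to Poisson counts. A cycle can close only through a VN shared by two discovered CNs, which has probability at most $p$ per pair. The codes constructed below can be realized in this way, by rounding the numbers of VNs in a protograph and lifting it to girth at least 6.

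Let $\beta$ be the probability that a given error remains uncorrected, so that the bit error rate (BER) is $p\beta$. A number $c$ is *achievable* in a class of schedules if GPCs of load at least $c$ reach arbitrarily small $\beta$ on the tree with schedules from that class. The *optimal threshold* is the supremum of the achievable $c$.

Next, we define the problem for a single CN.

**Definition 3.** A *policy* has levels $\lambda_1\ge\dots\ge\lambda_K\ge0$, which it visits in this order. It decides whether to *probe* at $\lambda_k$ using only $\Pi\cap(\lambda_k,\infty)$ and independent randomness. It collects $n(\lambda_k)$ at the first probe with $n(\lambda_k)\le t$, and $0$ if there is none. Its *gain* $G$ is the expected amount collected. A policy is *static* if it probes at every level. $\quad\Delta$

Let $y_k$ be the probability that no probe among the first $k$ levels has $n\le t-1$, and let $y_0=1$. Adding a point below $\lambda_k$ leaves the first $k$ decisions unchanged and raises the first $k$ counts by one. The Mecke formula therefore gives
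$$G=\sum_{k=1}^K\lambda_k(y_{k-1}-y_k).\tag{1}$$

**Example 1.** A static policy has $y_k=\Psi_{\ge t}(\lambda_k)$. For $t=K=1$, its gain is $\lambda_1e^{-\lambda_1}\le1/e$.

## III. Decoding Evolution with a Decoding Budget

This section derives Theorem 1, which shows that optimizing over GPCs and schedules is equivalent to optimizing over policies.

### A. Upper Bound

Fix a static or local schedule. Take a CN at position $i$ with its offspring tree, and give it one additional error that no other CN corrects. Let $x_i^{(s)}$ be the probability that it has not succeeded after $s$ steps. As long as an error is uncorrected, the subtrees at its CNs evolve independently in exactly this way. Hence an error of type $e$ survives $s$ steps with probability $\prod_{i\in e}x_i^{(s)}$, and
$$c\beta=P(\boldsymbol x^{(T)}).$$

Now mark each offspring error of a CN with the step in which its other CNs would correct it if this CN never succeeded. The marks are independent. They describe the actual process up to the first success of the CN. The number of errors present at the start of step $s$ is Poisson with mean
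$$u_s=\mu_i(\boldsymbol x^{(s-1)}),$$
and $u_s$ is nonincreasing in $s$. For a static schedule, this gives the update $x_i^{(s)}=\Psi_{\ge t}(u_s)$ of [4] for $i\in\mathcal W_s$.

Give each error with mark $s$ a uniform label in $(u_{s+1},u_s]$, and each error that is never corrected a uniform label in $(0,u_{T+1}]$. Add an independent unit-rate Poisson process on $(u_1,\infty)$. The result is a copy of $\Pi$ with two properties.

- Until it succeeds, the CN has $n(u_s)$ offspring errors at the start of step $s$.
- Its observations before step $s$ are determined by $\Pi\cap(u_s,\infty)$. Conversely, it can generate $\Pi\cap(u_s,\infty)$ from these observations and private randomness.

The decisions of the CN, continued as if all its decodings failed, thus form a policy with levels $u_s$ and $y_s=x_i^{(s)}$. Call its gain $G_i$. The partial derivatives of $P$ are nondecreasing in every coordinate, so
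$$P(\boldsymbol x^{(s-1)})-P(\boldsymbol x^{(s)})\le\sum_i\gamma_i\,\mu_i(\boldsymbol x^{(s-1)})\big(x_i^{(s-1)}-x_i^{(s)}\big).$$
Summing over $s$ and using (1) yields
$$c(1-\beta)\le\sum_i\gamma_iG_i.\tag{2}$$

### B. A Matching Coupled Code

Take any policy with $G>0$ and put $d_k=y_{k-1}-y_k$. Merge equal levels and delete those with $\lambda_kd_k=0$. This preserves $G$ and adds no probes. Suppose that $c>0$ and an integer $r\ge2$ satisfy
$$c\,(y_k^r-y_K^r)<\sum_{m>k}d_m\lambda_m,\qquad k=0,\dots,K-1.\tag{3}$$

*1) Code Construction:* For a coupling width $W$ and a chain length $J$, take $I=J+W-1$ positions of equal size and
$$P(\boldsymbol x)=\frac cI\sum_{j=1}^J\bar x_j^{\,r},\qquad \bar x_j=\frac1W\sum_{i=j}^{j+W-1}x_i.\tag{4}$$
All VNs have degree $r$, and the load is $cJ/I$. For any extension of $\boldsymbol x$ to $[0,1]^{\mathbb Z}$,
$$\mu_i(\boldsymbol x)\le\hat\mu_i(\boldsymbol x):=\frac{cr}W\sum_{j=i-W+1}^i\bar x_j^{\,r-1}.$$
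Moreover, $|\hat\mu_i-\hat\mu_{i-1}|\le\delta:=cr/W$. Choose $W$ so large that (3) still holds with $\lambda'_m=\lambda_m-2\delta$ in place of $\lambda_m$.

*2) Decoder Offsets:* For integers $b_1,\dots,b_K\le0$, define the profile
$$z^{\boldsymbol b}_i=y_K+\sum_{k:\,b_k\le i}d_k,\qquad i\in\mathbb Z.$$
We claim that some $\boldsymbol b$ satisfies
$$\hat\mu_{b_k}(\boldsymbol z^{\boldsymbol b})\le\lambda_k\quad\text{for all }k.\tag{5}$$

Start from $\boldsymbol b=\boldsymbol 0$. While some $k$ violates (5), decrease $b_k$ by one. To see that this terminates, consider
$$\Phi(\boldsymbol b)=c\sum_{j\in\mathbb Z}\big[(\bar z^{\boldsymbol b}_j)^r-(\bar z^{\boldsymbol 0}_j)^r\big]+\sum_kd_k\lambda'_kb_k,$$
in which only finitely many terms are nonzero. A move raises the profile at $b_k-1$ by $d_k$. By convexity, the first term grows by at least $d_k\hat\mu_{b_k-1}>d_k(\lambda_k-\delta)$. Hence $\Phi$ grows by at least $\delta\min_kd_k$ in each move.

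On the other hand, $\boldsymbol z^{\boldsymbol 0}$ is constant on all but $W-1$ windows. Jensen's inequality in each window gives
$$\Phi(\boldsymbol b)\le cW+\sum_{i<0}\Big[c\big((z^{\boldsymbol b}_i)^r-y_K^r\big)-\sum_{k:\,b_k\le i}d_k\lambda'_k\Big].$$
Let $g$ be the piecewise linear function on $[y_K,1]$ with $g(y_K)=0$ and slope $\lambda'_k$ on $[y_k,y_{k-1}]$. Since $g$ uses the smallest slopes first, the inner sum is at least $g(z_i^{\boldsymbol b})$. Also $g(z)\ge c(z^r-y_K^r)$. This holds at the breakpoints by the choice of $W$, and between them by convexity of $z^r$. Every bracket is thus nonpositive, so $\Phi\le cW$ and the process terminates.

Finally, replace each $b_k$ by $\max_{m\ge k}b_m$. This can only lower the profile. It preserves (5), because $\lambda_m\le\lambda_k$ for $m\ge k$. We may therefore assume $b_1\ge\dots\ge b_K$.

*3) Decoding Schedule:* Let $\mathcal W_s=\{s+b_k:k\in[K]\}\cap[I]$. This is a sliding window whose shape does not depend on $J$. Position $i$ *reaches level $k$* in step $i-b_k$. A CN that has not yet succeeded decodes if the policy, run on its own copy of $\Pi$, probes at a level reached in the current step. The values $u_s$ needed for the labels are deterministic and can be computed in advance, step by step.

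We show by induction that this rule is well defined and that
$$x_i^{(s)}\le z^{\boldsymbol b}_{i-s-1}.\tag{6}$$
The right side equals $y_k$, where $k$ is the number of levels that position $i$ has reached by step $s$. Thus (6) holds for $s=0$.

If (6) holds for $s-1$, then position $i=s+b_k$ has $u_s\le\hat\mu_{b_k}(\boldsymbol z^{\boldsymbol b})\le\lambda_k$. Its CNs therefore know $\Pi\cap(\lambda_k,\infty)$ and can evaluate the policy. Since $n(u_s)\le n(\lambda_k)$, any probe with $n(\lambda_k)\le t-1$ implies success by this step, even with the additional error. The same was true at the earlier levels, so $x_i^{(s)}\le y_k$. At all other positions, both sides of (6) are unchanged.

After $T=I-b_K$ steps, all $x_i^{(T)}\le y_K$, so $\beta\le y_K^r$. Now let $c<G$. Then (3) holds at $k=0$ by (1). It holds at $k\ge1$ for large $r$, since $y_k<1$. Letting $r$ and then $J$ grow, we arrive at Theorem 1.

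**Theorem 1.** *In the high-rate limit, every GPC with a static or local schedule satisfies (2). Conversely, given a policy with gain $G$, every $c<G$ is achievable by the regular GPCs (4) with sliding-window local schedules. Each CN executes no more decodings than its copy of the policy makes probes. The schedule is static if the policy is static.*

## IV. Static Decoding Schedules

### A. The Optimal Threshold

By (1), the best gain of a static policy with $L$ levels is
$$V_t(L)=\sup_{\infty=\lambda_0>\lambda_1\ge\dots\ge\lambda_L\ge0}\ \sum_{k=1}^L\lambda_k\big(\Psi_{\ge t}(\lambda_{k-1})-\Psi_{\ge t}(\lambda_k)\big).\tag{7}$$
The sum is the mean of $X$ rounded down to $\{0,\lambda_1,\dots,\lambda_L\}$. Set $V_t(0)=0$ and interpolate linearly between integers. We need three properties of this nondecreasing function.

*Concavity.* We use the standard exchange argument for Monge weights [20]. Take increasing lists $\alpha_1,\dots,\alpha_{L+1}$ and $\alpha'_1,\dots,\alpha'_{L-1}$ of levels, with $\alpha'_0=0$ and $\alpha'_L=\infty$. Let $k\ge0$ be the smallest index with $\alpha_{k+2}\le\alpha'_{k+1}$. Then $\alpha'_k\le\alpha_{k+1}$. The lists
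$$(\alpha_1,\dots,\alpha_{k+1},\alpha'_{k+1},\dots,\alpha'_{L-1}),\qquad(\alpha'_1,\dots,\alpha'_k,\alpha_{k+2},\dots,\alpha_{L+1})$$
have $L$ levels each. Their total gain exceeds the original total by
$$(\alpha_{k+1}-\alpha'_k)\big(\Psi_{\ge t}(\alpha'_{k+1})-\Psi_{\ge t}(\alpha_{k+2})\big)\ge0.$$
Hence $2V_t(L)\ge V_t(L-1)+V_t(L+1)$.

*The case $t=1$.* Here $X$ is memoryless. If the smallest level is $\lambda$, the best gain is $e^{-\lambda}(\lambda+V_1(L-1))$. This is largest at $\lambda=1-V_1(L-1)$.

*Large $L$.* The gap $t-V_t(L)$ is the least mean rounding error, so the classical high-resolution calculation applies [21]. Cut $[0,\infty)$ into intervals of length $h$. Let $f_j^-$ and $f_j^+$ be the minimum and maximum of $f$ on the $j$-th interval.

For a lower bound, add the endpoints of the first $m$ intervals to the levels. They then cut $[0,mh]$ into at most $L+m$ cells. A cell of length $\ell$ in interval $j$ contributes an error of at least $f_j^-\ell^2/2$. By Cauchy–Schwarz,
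$$t-V_t(L)\ge\frac{\big(\sum_{j\le m}h\sqrt{f_j^-}\big)^2}{2(L+m)}.$$
For an upper bound, let $S=\sum_jh\sqrt{f_j^+}$ and $m=\lceil\sqrt L\rceil$. Split interval $j\le m$ into $\lceil(L-m)h\sqrt{f_j^+}/S\rceil$ equal cells, and use their left endpoints as levels. The error is at most
$$\frac{S^2}{2(L-m)}+\mathbb E[X;\,X>mh]=\frac{S^2+o(1)}{2L}.$$
Since $\sqrt f$ is unimodal and integrable, both Riemann sums tend to $\int\sqrt f$ as $m\to\infty$ and then $h\to0$.

Now consider a static schedule of cost at most $L$ that decodes position $i$ exactly $L_i$ times. By (2) and concavity, $c(1-\beta)\le\sum_i\gamma_iV_t(L_i)\le V_t(L)$. Theorem 1 matches this for integer $L$. A disjoint union of two such codes matches it for other $L$. This proves Theorem 2.

**Theorem 2.** *In the high-rate limit, the optimal threshold over all GPCs and all static schedules of cost at most $L\ge1$ is $V_t(L)$. For integer $L$, $V_1(L)=e^{V_1(L-1)-1}$. For fixed $t$ and $L\to\infty$,*
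$$t-V_t(L)\sim\frac{\kappa_t}L,\qquad\kappa_t=\frac12\Big(\int_0^\infty\sqrt{f(u)}\,du\Big)^2.$$
*In particular, $\kappa_1=2$, $\kappa_2=\pi$, and $\kappa_3=4$.*

### B. Arbitrary Tanner Graphs

DE fixes the numbers of positions and steps before taking the limit. It does not cover a very long code with a schedule tailored to individual CNs, where one error may have distant effects. We show that this freedom does not help.

Fix $D\ge1$ and let $p\le1/2$. Consider any Tanner graph such that

(A) all VN degrees are at most $D$, all CN degrees are at most $D/p$, and two CNs share at most one VN.

Fix any sequence of $LN$ component decodings, one per step. Simultaneous decodings need no separate treatment, since serializing them can only help. Let $H$ be the set of channel errors. The set of errors left after each step is increasing in $H$. So are the failure indicator of each decoding and the total number $F(H)$ of failures. Consequently $\beta=\mathrm{BER}/p$ is nondecreasing in $p$.

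*1) Errors affect few decodings on average.* At error probability $q$, let $\Delta_j=\mathbb E[F(H\cup\{j\})-F(H\setminus\{j\})]$. Russo's formula states that $\frac d{dq}\mathbb EF=\sum_j\Delta_j$. Fix $\delta\in(0,1)$. Since $0\le F\le LN$, the mean value theorem gives $q\in[(1-\delta)p,p]$ with
$$q\sum_j\Delta_j\le LN/\delta.$$
We work at this $q$.

Let $B_v$ be the set of bits of CN $v$. Delete these bits from $H$ one at a time. The expected decrease of $F$ at bit $j$ is $q$ times the expectation defining $\Delta_j$, conditioned on the earlier bits of $B_v$ being correct. The conditioning event has probability at least $(1-p)^{D/p}\ge e^{-2D}$. Hence
$$\sum_v\mathbb E\big[F(H)-F(H\setminus B_v)\big]\le De^{2D}LN/\delta.\tag{8}$$

Let $U_v$ be the set of CNs other than $v$ that have a decoding which fails for $H$ but succeeds for $H\setminus B_v$. Then $|U_v|\le F(H)-F(H\setminus B_v)$. The *residual graph* is the Tanner graph restricted to the VNs in $H$. For an integer $\ell\ge1$, call $v$ *good* if $|U_v|\le\ell$ and no cycle of the residual graph with at most $\ell+2$ CNs passes through $v$.

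The Tanner graph has at most $(D^2/p)^{k-1}$ cycles through $v$ with $k$ CNs, because the closing VN is determined. Each lies in the residual graph with probability $q^k$. With (8) and Markov's inequality,
$$\frac1N\sum_v\mathbb P(v\text{ is not good})\le\xi:=\frac{De^{2D}L}{\delta\ell}+p(\ell+1)D^{2\ell+2}.$$

*2) The errors of a good CN do not interact.* Let $v$ be good and $j\in H\cap B_v$. Omit the decodings of $v$, and run the decoder from $H\setminus B_v$, from $(H\setminus B_v)\cup\{j\}$, and from $H$. Denote the remaining errors by $R^0\subseteq R^j\subseteq R$. The omission has no effect on the first run. It has no effect on the third run before the first success of $v$. We claim that, up to that time, $j\in R$ if and only if $j\in R^j$.

Let $E_j$ consist of $j$ and all errors joined to $j$ in the residual graph by a path whose CNs lie in $U_v$. No CN $u\ne v$ meets both $E_j$ and $E_{j'}$ for distinct $j,j'\in H\cap B_v$. Otherwise a path from $j$ to $j'$ through CNs in $U_v\cup\{u\}$ would close a forbidden cycle at $v$. In particular, $E_j\cap B_v=\{j\}$.

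Next, $R\setminus R^0\subseteq\bigcup_{j'}E_{j'}$. This holds initially. An error enters $R\setminus R^0$ only when one of its CNs $u$ succeeds in the first run and fails in the third. Then $u\in U_v$, and $u$ already contains an error of $R\setminus R^0$. The inclusion is therefore preserved.

Finally, $R\cap E_j=R^j\cap E_j$ by induction. It holds initially. If the decoded CN meets $E_j$, then all its errors in $R$ lie in $R^0\cup E_j$, and hence in $R^j$. It thus acts identically in the second and third runs. This proves the claim.

*3) Each CN collects at most a static gain.* Let $v$ be decoded $L_v$ times. The run $R^j$ is defined for every $j\in B_v$, whether or not $j\in H$. Let $S_k$ be the set of $j\in B_v$ with $j\in R^j$ at the time of the $k$-th decoding of $v$. These sets are nested and depend only on $H\setminus B_v$.

By the claim, a good $v$ corrects exactly $|H\cap S_k|$ errors, where $k$ is the first index for which this number is at most $t$. If there is no such index, it corrects none. Condition on $H\setminus B_v$ and replace the error indicators in $B_v$ by independent $\mathsf{Po}(q)$ variables. This costs at most $|B_v|q^2\le Dp$ in total variation. The quantity just described then becomes the amount collected by the static policy with levels $q|S_k|$. So $v$ corrects on average at most
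$$V_t(L_v)+tDp+t\,\mathbb P(v\text{ is not good})$$
errors.

Average over $v$, use concavity, and return from $q$ to $p$ by monotonicity. Since $c(1-\beta)\le t$,
$$c(1-\beta)\le V_t(L)+t(\delta+Dp+\xi).$$
Fix $\eta>0$. If $V_t(L)\ge t-\eta$, the bound $c(1-\beta)\le V_t(L)+\eta$ is trivial. Otherwise $L$ is bounded in terms of $t$ and $\eta$. Choosing $\delta$ small, then $\ell$ large, and then $p$ small gives Theorem 3.

**Theorem 3.** *For all $t$, $D$, and $\eta>0$, there is $p_0>0$ with the following property. For $p\le p_0$, every Tanner graph satisfying (A) and every fixed sequence of $LN$ miscorrection-free component decodings have*
$$\mathrm{BER}\ge p-\frac NM\big(V_t(L)+\eta\big).$$

For $L\ge1$, Theorem 2 shows that no smaller number than $V_t(L)$ works for all $D$.

## V. Local Decoding Schedules

Call a point $u\in\Pi$ *covered* if the policy probes at a level in $[u,u^+)$, where $u^+$ is the next larger point. This depends only on $u$, the points above $u$, and the private randomness. The policy collects $t$ exactly when $X$ is covered.

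### A. At Most $L$ Decodings per Component Code

Let $V_t^{\rm loc}(L)$ be the supremum of the gains of policies with at most $L$ probes. By Theorem 1, it is the optimal threshold when each CN may execute at most $L$ decodings. We evaluate it for $t=1$.

At most $L$ points are covered, and the gain is the probability that the smallest point is among them. By the Mecke formula,
$$G=\mathbb E\sum_{u\text{ covered}}e^{-u}.$$
Thus $G$ is at most the value of the following problem: scan $\Pi$ downward, select at most $L$ points online, and earn $e^{-u}$ for each selected point $u$. This is the Poisson form of the secretary problem with $L$ choices [17], [18]. We include its short solution.

Put $\rho_0=0$ and, for $k\ge1$,
$$\rho_k(u)=\max\Big\{0,\ 1-u+\int_0^u\rho_{k-1}\Big\},\qquad a_k=1+\int_0^\infty\rho_{k-1}.\tag{9}$$
By induction, $\rho_k$ is nonincreasing, $\rho_{k-1}\le\rho_k\le1$, and $\rho_k>0$ exactly on $[0,a_k)$. Let $\varphi_k(u)=\int_0^ue^{-w}\rho_k(w)\,dw$. On $[0,a_k]$, the functions $e^{-u}\rho_k$ and $e^{-u}+\varphi_{k-1}-\varphi_k$ agree, since they have the same initial value and derivative. Beyond $a_k$, the first is zero and the second is negative. Hence
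$$\varphi_k'=\max\{0,\ e^{-u}+\varphi_{k-1}-\varphi_k\},\qquad\varphi_k(\infty)-\varphi_{k-1}(\infty)=e^{-a_k}.$$

With $k$ selections left at scan position $u$, consider the earnings so far plus $\varphi_k(u)$. As $u$ decreases, its drift is $-\varphi_k'$, plus $e^{-u}+\varphi_{k-1}-\varphi_k$ if a point at $u$ would be selected. This bounded process is therefore a supermartingale. It is a martingale for the rule that selects a point exactly when $u\le a_k$. The value from any finite starting point is thus at most $\varphi_L(\infty)=\sum_{k\le L}e^{-a_k}$, with equality when the scan starts at $a_L$.

A probe must precede the point that it covers, but the optimal rule can still be implemented. Use a fine grid of levels in $(0,a_L]$ and probe at the top level. With $k\ge1$ probes left, probe at the first level that is at most $a_k$ and is reached after a point has been passed since the previous probe. For almost every $\Pi$, once the mesh is small enough, this covers exactly the points that the optimal rule selects. Bounded convergence gives Theorem 4.

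**Theorem 4.** *In the high-rate limit, the optimal threshold over all GPCs and all local schedules with at most $L\in\mathbb N$ decodings per CN is $V_t^{\rm loc}(L)$. For $t=1$,*
$$V_1^{\rm loc}(L)=\sum_{k=1}^Le^{-a_k},\qquad(a_1,a_2,a_3,a_4,\dots)=\Big(1,\frac32,\frac{47}{24},\frac{2761}{1152},\dots\Big).$$

### B. Mean Number of Decodings

We now bound only the mean number of executed decodings per CN, for any fixed $t$. For small $\varepsilon$, let $m\ge2t$ solve $f(m)=\varepsilon$.

For a lower bound, let $\sigma(u)$ be the probability that a point at $u$ is covered. By the Mecke formula,
$$t-G\ge\mathbb P(X\text{ is not covered})=\int_0^\infty f(u)(1-\sigma(u))\,du.$$
Each covered point $u$ with at least $t-1$ points below it accounts for a distinct executed decoding, namely the first probe in $[u,u^+)$. Indeed, all earlier probes saw at least $t+1$ errors and failed. Also, $\int_0^\infty(1-\Psi_{\ge t-1})=t-1$, and $f\ge\varepsilon$ on $[t-1,m]$. The mean number of decodings is therefore at least
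$$\int_0^\infty\sigma\,\Psi_{\ge t-1}\ \ge\ \int_{t-1}^m\sigma-(t-1)\ \ge\ m-2(t-1)-\frac{t-G}\varepsilon.$$
Average over the positions and use (2) with $\beta\to0$. Achieving $t-\varepsilon$ then requires a mean of at least $m-2t+1$.

For an upper bound, take a grid of mesh at most $\varepsilon/2$ on $(0,\lambda]$, where $\lambda=m+6$. Probe at the top level, and afterwards whenever a point has been passed since the previous level. The mean number of probes is at most $1+\lambda$. The skipped probes would have repeated a known outcome, so the gain equals that of the static policy on this grid. Since $(\ln f)'\le-1/2$ beyond $m$,
$$t-G\le\frac\varepsilon2+\mathbb E\max\{X-\lambda,0\}\le\frac\varepsilon2+4e^{-3}\varepsilon<\varepsilon.$$
By Theorem 1, a mean of $m+7$ suffices. Solving $f(m)=\varepsilon$ asymptotically gives Theorem 5.

**Theorem 5.** *Fix $t$. In the high-rate limit, the infimum of the mean numbers of decodings per CN with which local schedules achieve $t-\varepsilon$ is*
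$$\ln\frac1\varepsilon+(t-1)\ln\ln\frac1\varepsilon+O(1)\qquad(\varepsilon\to0).$$

Practical decoders skip CNs with zero syndrome [22]. Skipping error-free CNs at no cost changes neither Theorem 4 nor Theorem 5. Such decodings collect nothing and were not counted in the lower bound.

## VI. Application to the Extended Staircase Code

The optimal thresholds for $t=1$ are as follows.

| $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Static | 0.3679 | 0.5315 | 0.6259 | 0.6879 |
| Local | 0.3679 | 0.5910 | 0.7321 | 0.8231 |

The extended staircase code of [4] with $t=1$ and VN degree 3 has $M/N=35$. Its DE curve crosses a BER of $10^{-4}$ at $p\approx0.023$, so $c\approx0.805$ and $\beta\approx0.004$. It uses a window of length 7 and 8 iterations, which we count as 56 scheduled decodings per CN.

Since $V_1(7)\approx0.7905$ and $V_1(8)\approx0.8110$, no GPC reaches this operating point in DE with seven static decodings per CN. Eight suffice with a larger VN degree. With a local schedule, a limit of four decodings suffices and a limit of three does not.

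Much of the saving remains at VN degree 3. Take the 13 static levels $\frac16,\frac26,\dots,\frac{12}6$, and $\frac52$. Direct evaluation shows that (3) holds for $r=3$ and $c=0.81$, which gives $\beta\le(1-e^{-1/6})^3<0.0037$. These comparisons are at equal load. The code (4) uses a large coupling width, so they are not at equal latency.

## VII. Conclusion

For miscorrection-free decoding at high rates, optimizing a GPC and its static or local schedule under a decoding budget reduces to probing one Poisson process. This gives the exact static threshold for every $t$ and $L$, and an explicit local threshold for $t=1$. Open cases include the exact optimum under an additional limit on VN degree or window length, and schedulers that use the state of the entire decoder.

## References

[1] P. Elias, "Error-free coding," *IRE Trans. Inf. Theory*, 1954.

[2] B. P. Smith, A. Farhood, A. Hunt, F. R. Kschischang, and J. Lodge, "Staircase codes: FEC for 100 Gb/s OTN," *J. Lightw. Technol.*, 2012.

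[3] M. Shehadeh, F. R. Kschischang, A. Y. Sukmadji, and W. Kingsford, "Higher-order staircase codes," arXiv:2312.13415.

[4] S. Miao, J. Mandelbaum, L. Rapp, H. Jäkel, and L. Schmalen, "Performance analysis of generalized product codes with irregular degree distribution," arXiv:2401.16977.

[5] C. Häger, H. D. Pfister, A. Graell i Amat, and F. Brännström, "Density evolution for deterministic generalized product codes on the binary erasure channel at high rates," arXiv:1512.00433.

[6] Y.-Y. Jian, H. D. Pfister, and K. R. Narayanan, "Approaching capacity at high-rates with iterative hard-decision decoding," arXiv:1202.6095.

[7] S. Walzer, "Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures," arXiv:2001.10500.

[8] A. Khandekar and R. J. McEliece, "On the complexity of reliable communication on the erasure channel," *Proc. IEEE ISIT*, 2001.

[9] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," arXiv:0711.1056.

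[10] A. R. Iyengar, P. H. Siegel, R. L. Urbanke, and J. K. Wolf, "Windowed decoding of spatially coupled codes," arXiv:1106.0075.

[11] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

[12] V. Aref, L. Schmalen, and S. ten Brink, "On the convergence speed of spatially coupled LDPC ensembles," arXiv:1307.3780.

[13] N. ul Hassan, A. E. Pusane, M. Lentmaier, G. P. Fettweis, and D. J. Costello, "Non-uniform window decoding schedules for spatially coupled LDPC codes," *IEEE Trans. Commun.*, 2017.

[14] Q. Peng, D. Chang, G. Yan, and G. Wang, "Analysis of efficient scheduling in layered decoding of GLDPC codes," arXiv:2604.23119.

[15] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[16] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," arXiv:1309.7910.

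[17] J. P. Gilbert and F. Mosteller, "Recognizing the maximum of a sequence," *J. Amer. Statist. Assoc.*, 1966.

[18] T. Matsui and K. Ano, "Lower bounds for Bruss' odds problem with multiple stoppings," *Math. Oper. Res.*, 2016.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[20] A. Aggarwal, B. Schieber, and T. Tokuyama, "Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications," *Discrete Comput. Geom.*, 1994.

[21] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, 1998.

[22] S. Miao and L. Schmalen, "Low-complexity soft-aided error-and-erasure decoding for generalized product codes," arXiv:2607.13719.
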